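\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{{\sf F}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\Sa}{{\mathcal S}}
\newcommand{\so}{{\widetilde O}}
\newcommand{\ut}{{\widetilde u}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\res}{\operatorname{res}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\begin{document}

\title{Sparse Matrix Inversion with Exponent $3-2/\omega$ and Other
Black Box Computations Using a Block-Hankel Factorization}
\author{Claude}
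\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call an $n\times n$ matrix over a field ``sparse'' if it and its transpose
can be applied to a vector with $\so(n)$ field operations. Eberly,
Giesbrecht, Giorgi, Storjohann and Villard computed the dense inverse of a
non-singular sparse matrix with an expected $\so(n^{3-1/(\omega-1)})$
operations, where $\omega$ is an exponent for matrix multiplication.
Casacuberta and Kyng improved this using rectangular products. With today's
bounds for matrix multiplication their exponent is about $2.147$.

We show that an expected $\so(n^{3-2/\omega})$ operations suffice, over any
field. This is $O(n^{2.112})$ with today's bounds. With cubic matrix
multiplication it is $\so(n^{7/3})$, where both earlier methods have exponent
$5/2$. The gain comes from writing the inverse as a product of two block Krylov
matrices and a block-Hankel matrix, in place of the inverse of a block-Hankel
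matrix. We also construct efficient block projections that need no
preconditioning of the input. With them we compute $f(A)$ at the same cost, for
every sparse $A$ and every polynomial $f$ of degree at most $n$. The minimal
polynomial, the rank and a nullspace basis of a sparse matrix are obtained at
this cost too. All of these algorithms are of the Las Vegas type.
\end{abstract}

\section{Introduction}

Let $A\in\F^{n\times n}$ be a matrix over a field $\F$, accessible through
\emph{black-box evaluations} $x\mapsto Ax$ and $x\mapsto A^Tx$. Eberly,
Giesbrecht, Giorgi, Storjohann and Villard~\cite{EGGSV} showed that, if $A$ is
non-singular, all of $A^{-1}$ can be found with an expected
$\so(n^{2-1/(\omega-1)})$ evaluations and $\so(n^{3-1/(\omega-1)})$ other
operations in $\F$. Throughout, $\so$ hides powers of $\log n$, and
$2<\omega\le3$ is any number for which $O(n^\omega)$ operations suffice to
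multiply $n\times n$ matrices over $\F$. Their algorithm rests on a formula
$A^{-1}=K_rH^{-1}K_\ell$, in which $K_r$ and $K_\ell$ are block Krylov matrices
and $H$ is block-Hankel with $m\times m$ blocks of size $s=n/m$. An implicit
representation of $H^{-1}$ costs only $\so(s^\omega m)$ operations, but applying
it costs $\so(s^\omega m^2)$. Casacuberta and Kyng~\cite{CK} lowered the latter
cost to that of an $n\times s$ by $s\times n$ product. Theirs is the best
published bound we know of.

In this paper we remove that step. We show that, after doubling the length of
the two Krylov matrices, $H^{-1}$ can be replaced by a matrix that is itself
block-Hankel, and whose blocks are the coefficients of one product of
$s\times s$ polynomial matrices. A non-singular $A$ can then be inverted with an
expected
\begin{equation}\label{eq:cost}
 \so(n^{2-2/\omega})\ \text{black-box evaluations and}\quad
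 \so(n^{3-2/\omega})\ \text{other operations in }\F
\end{equation}
(Theorem~\ref{thm:inv}). Any $\omega>9/4$ may now be used, over every
field~\cite{OpenAI,ABZ}. When an evaluation costs $\so(n)$ operations, the total
is thus $O(n^{19/9+\epsilon})$ for every $\epsilon>0$. The current rectangular
bounds~\cite{Uzn,ABZ} give the exponent $(10-\sqrt2)/4=2.146\ldots$
for~\cite{CK}. Our exponent remains strictly smaller whatever the true square and
rectangular exponents are, unless the square exponent is $2$
(Remark~\ref{rem:compare}).

The factorization is not special to the inverse. For an arbitrary $A$ and any
$f\in\F[z]$ of degree at most $n$, we compute the dense matrix $f(A)$ within the
cost~\eqref{eq:cost} (Theorem~\ref{thm:poly}). The projections of~\cite{EGGSV} do
not serve here, because they require multiplying $A$ by preconditioners, which
changes $f(A)$. We therefore construct efficient block projections that leave $A$
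as it is. As applications we obtain the minimal polynomial, the rank and a
nullspace basis within the cost~\eqref{eq:cost}. Our algorithms are of the Las
Vegas type: they make random choices at unit cost, and their output is never
wrong. We do not improve the cost of computing $A^{-1}M$ for a general dense $M$.

Black-box linear algebra over a field goes back to Wiedemann~\cite{Wie}, Kaltofen
and Saunders~\cite{KS} and, in block form, Coppersmith~\cite{Cop}. We were led to
our factorization by differentiating a block Krylov formula for the determinant.
Obtaining the adjoint from the determinant in this way is due to Baur and
Strassen~\cite{BS}, and is applied to Krylov methods for dense matrices
in~\cite{KV,Vil}. The closest precedent is the explicit differentiation by
Villard~\cite{Vil}, where coefficients with a Hankel pattern appear in the
non-blocked case $s=1$. For dense matrices, Giesbrecht~\cite{Gie} computes $f(A)$
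and the minimal polynomial with $\so(n^\omega)$ operations through the Frobenius
form. Eberly~\cite{Ebe} gives a black-box algorithm for that form, whose cost
grows with the number of invariant factors. The different problem of solving a
single sparse real system in few bit operations is studied in~\cite{PV,Kel}.

We use fast polynomial arithmetic and the Schwartz--Zippel lemma as
in~\cite{GG}. When $\F$ is too small to contain a required sample set, whose size
is always $n^{O(1)}$, we compute in an extension of degree $O(\log n)$. This costs
logarithmic factors and does not change $A^{-1}$, $f(A)$, the rank or the minimal
polynomial. A reader interested only in inversion needs just the first paragraph
of Section~\ref{sec:proj}, Sections~\ref{sec:fact} and~\ref{sec:inv}, and the
appendix.

\section{Efficient block projections without preconditioning}\label{sec:proj}

Let $A\in\F^{n\times n}$ be arbitrary. For $u\in\F^{n\times s}$, put
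$\KK_k(A,u)=[u,Au,\ldots,A^{k-1}u]$, and let $\VV(A,u)$ be the span of the columns
of all the $A^iu$, $i\ge0$. For a polynomial matrix $C=\sum_iC_iz^i$ with $s$
rows, define
\[
 u*C=\sum_i A^iuC_i .
\]
Expanding both sides shows that
\begin{equation}\label{eq:rules}
 u*(CC')=(u*C)*C',\qquad (Xu)*C=X(u*C)\quad\text{if }XA=AX.
\end{equation}
Rational functions are expanded in powers of $z^{-1}$, and $\res$ denotes the
coefficient of $z^{-1}$. In particular we write
\[
 R=(zI-A)^{-1}=\sum_{i\ge0}A^iz^{-i-1}.
\]

Fix $\tau=8(\lceil\log_2n\rceil+2)$ and a finite set $\Sa\subseteq\F$ with at least
$3\tau n^2$ elements. A \emph{random projection of width $s\le2n$} is obtained by
choosing $k$ uniformly in $\{0,\ldots,\tau n-1\}$, choosing
$\lambda_h,\xi_h,\eta_h\in\Sa$ uniformly and independently for $1\le h\le k$, and
setting
\begin{equation}\label{eq:proj}
 u_{ij}=\sum_{h=1}^k\lambda_h\,\xi_h^{\,i}\,\eta_h^{\,j}
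 \qquad(0\le i<n,\ 0\le j<s).
\end{equation}
This $u$ is the product of a transposed Vandermonde matrix, a diagonal matrix and
a Vandermonde matrix, all of dimensions $\so(n)$. Hence $u$ and $u^T$ can be
applied to a vector with $\so(n)$ operations.

The number of terms is random so that one further term is unlikely to raise the
rank of any given matrix depending linearly on $u$. The next lemma draws the
consequence. The last step of its proof is the classical argument of
Flanders~\cite{Fla} on spaces of matrices of bounded rank.

\begin{lemma}\label{lem:sat}
Let $\Lambda$ be a linear map from $\F^{n\times s}$ to $\F^{p\times q}$, where
$\min(p,q)\le n$, and let $u$ be a random projection of width $s$. With
probability at least $1-2/\tau$, all rows $a$ and columns $b$ with
$a\Lambda(u)=0$ and $\Lambda(u)b=0$ satisfy
\[
 a\,\Lambda(E)\,b=0\qquad\text{for every }E\in\F^{n\times s}.
\]
\end{lemma}

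\begin{proof}
Let $\rho_k$ be the rank of $\Lambda(u)$ when the $3k$ parameters
in~\eqref{eq:proj} are indeterminates. Setting $\lambda_{k+1}=0$ shows that
$\rho_k\le\rho_{k+1}\le n$. Thus at most $n$ values of $k$ have
$\rho_k<\rho_{k+1}$, and we choose one of them with probability at most $1/\tau$.
A non-zero minor of order $\rho_k$ has degree at most $3n^2$ in the parameters, so
it vanishes at the chosen values with probability at most $1/\tau$. Outside these
two events, $\rho=\rank\Lambda(u)$ equals $\rho_{k+1}$.

Let $M'$ be the image under $\Lambda$ of the matrix $(\xi^i\eta^j)_{i,j}$, for
indeterminates $\xi,\eta$. Then $\Lambda(u)+\lambda M'$ is a specialization of the
matrix defining $\rho_{k+1}$, so its rank over $\F(\lambda,\xi,\eta)$ is at most
$\rho$. Change bases over $\F$ so that $\Lambda(u)=\diag(I_\rho,0)$. For
$\mu,\nu>\rho$, the minor of $\Lambda(u)+\lambda M'$ on rows $1,\ldots,\rho,\mu$
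and columns $1,\ldots,\rho,\nu$ is congruent to $\lambda M'_{\mu\nu}$ modulo
$\lambda^2$. Hence $M'_{\mu\nu}=0$, which means that $aM'b=0$ for all $a,b$ as in
the statement. The coefficient of $\xi^i\eta^j$ in this identity is the claim for
the $(i,j)$ matrix unit $E$, and these span $\F^{n\times s}$.
\end{proof}

\begin{theorem}\label{thm:proj}
Let $A\in\F^{n\times n}$, $1\le s\le n$ and $m=\lfloor n/s\rfloor+1$. Let $u$ and
$\ut$ be independent random projections of widths $s$ and $2s$. With probability
at least $1-4/\tau$, both of the following hold.
\begin{description}
\item[\rm(G1)] If $c\in\F[z]^s$ has degree less than $m$ and $u*c=0$, then, for
 each entry $g$ of $c$, the columns of $g(A)$ lie in the column space of
 $\KK_m(A,u)$.
\item[\rm(G2)] If $x\in\VV(A,u)$ and $\ut^TA^ix=0$ for $0\le i<m$, then $x=0$.
\end{description}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sat} to $u$ with $\Lambda(E)=\KK_m(A,E)$, and take for $b$ the
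coefficient vector of $c$. The lemma says that $E*c$ lies in the column space of
$\KK_m(A,u)$ for every $E$. If $E$ has $x$ as its $j$th column and is zero
elsewhere, then $E*c=g(A)x$, where $g$ is the $j$th entry of $c$. This gives (G1).

For (G2), fix $u$, and let the columns of $T$ be a basis of $\VV(A,u)$. Apply the
lemma to $\ut$ with $\Lambda(E)=\KK_m(A^T,E)^TT$, and suppose that its conclusion
holds. For a row $d=\sum_{i<m}d_iz^i\in\F[z]^{1\times2s}$, put
\[
 r_d(E)=\sum_{i<m}d_iE^TA^i,\qquad\text{so that}\qquad
 [d_0,\ldots,d_{m-1}]\,\Lambda(E)=r_d(E)\,T .
\]
The coefficient of $z^{-j-1}$ in $d\,\ut^TRu$ is $r_d(\ut)A^ju$, for $j\ge0$. These
coefficients all vanish exactly when $r_d(\ut)T=0$, which is at most $n$ linear
conditions on $d$. The polynomial part of $d\,\ut^TRu$ vanishes under $s(m-1)$
further conditions. Since $2sm>n+s(m-1)$, some $d\ne0$ has $d\,\ut^TRu=0$. This
equation survives division of $d$ by the gcd of its entries, so we may take that
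gcd to be $1$. We still have $r_d(\ut)T=0$.

Now let $x=Tb$ be as in (G2), so that $\Lambda(\ut)b=0$. The lemma gives
$r_d(E)x=0$ for every $E$. If $E$ has $y$ as its $j$th column and is zero
elsewhere, this reads $y^Tg(A)x=0$, where $g$ is the $j$th entry of $d$. Thus
$g(A)x=0$ for every entry $g$ of $d$. Their gcd is $1$, so $x=0$.
\end{proof}

We call $(u,\ut)$ a \emph{pair of width $s$}, and say that it is \emph{good for
$A$} if (G1) and (G2) hold.

\begin{corollary}\label{cor:span}
If $(u,\ut)$ is good for $A$, then the columns of $\KK_m(A,u)$ span $\VV(A,u)$.
\end{corollary}

\begin{proof}
Since $ms>n$, there is a non-zero $c$ as in (G1). Let $g$ be a non-zero entry of
it. Write $z^i=gq+r$ with $\deg r<m$. Then $A^iu=g(A)q(A)u+r(A)u$, and the columns
of both terms lie in the column space of $\KK_m(A,u)$.
\end{proof}

\section{A block-Hankel factorization of the matrix inverse}\label{sec:fact}

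Let $u,v\in\F^{n\times s}$, with $s\le n$. To a matrix $G\in\F[z]^{s\times s}$ of
degree at most $d$ we associate
\begin{equation}\label{eq:Phi}
 \Phi(G)=\sum_{i,j\ge0}A^iu\,G_{i+j+1}\,v^TA^j
 =\KK_d(A,u)
 \begin{bmatrix}
  G_1&G_2&\cdots&G_d\\
  G_2&G_3&\cdots&0\\
  \vdots&\vdots&&\vdots\\
  G_d&0&\cdots&0
 \end{bmatrix}
 \KK_d(A^T,v)^T .
\end{equation}

\begin{proposition}\label{prop:Phi}
If $u$ and $v$ can be applied to a vector with $\so(n)$ operations, then $\Phi(G)$
can be computed with $O(dn)$ black-box evaluations and $\so(dn^2)$ other
operations.
\end{proposition}

\begin{proof}
The $s\times n$ matrices $M_i=\sum_{j\ge0}G_{i+j+1}v^TA^j$ satisfy
\[
 M_d=0,\qquad M_{i-1}=G_iv^T+M_iA .
\]
All of them are therefore obtained by applying $A^T$ and $v$ to $ds$ vectors each.
Horner's rule then gives $\Phi(G)=\sum_{i<d}A^iuM_i$ by applying $A$ and $u$ to at
most $dn$ vectors each, as in~\cite[\S4]{EGGSV}.
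\end{proof}

Call $L\in\F[z]^{s\times s}$ a \emph{left annihilator} if $\sum_kL_kv^TA^k=0$.

\begin{lemma}\label{lem:assoc}
If $L$ is a left annihilator, then $N=Lv^TR$ is a polynomial matrix, and
$\Phi(CL)=(u*C)*N$ for every $C\in\F[z]^{s\times s}$.
\end{lemma}

\begin{proof}
For $j\ge0$, the coefficient of $z^{-j-1}$ in $N$ is $(\sum_kL_kv^TA^k)A^j=0$. For
any $G$, the matrix $M=\sum_iM_iz^i$ from the preceding proof is the polynomial
part of $Gv^TR$, and $\Phi(G)=u*M$. When $G=CL$ we have $M=CN$, and the claim
follows from~\eqref{eq:rules}.
\end{proof}

\begin{theorem}\label{thm:fact}
Let $L$ be a non-singular left annihilator, and let $w\in\F^{n\times s}$ be such
that $v^TRw-L^{-1}$ is a polynomial matrix. Let $X$ commute with $A$, and suppose
that its rows lie in the span of the rows of the $v^TA^j$, $j\ge0$. If $u*C=Xw$,
then $X=\Phi(CL)$.
\end{theorem}

\begin{proof}
Put $\Pi=w*N$, with $N=Lv^TR$. Since $N$ is a polynomial matrix, for every $j\ge0$
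we have
\[
 v^TA^j\,\Pi=\sum_iv^TA^{i+j}w\,N_i
 =\res\bigl(z^j\,v^TRw\,N\bigr)
 =\res\bigl(z^jL^{-1}N\bigr)
 =\res\bigl(z^jv^TR\bigr)=v^TA^j .
\]
The assumption on the rows of $X$ now gives $X=X\Pi$. By~\eqref{eq:rules} and
Lemma~\ref{lem:assoc},
\[
 X\Pi=(Xw)*N=(u*C)*N=\Phi(CL).\qedhere
\]
\end{proof}

For the inverse, suppose that $n=ms$, and put $\alpha_i=v^TA^iu$ and
\begin{equation}\label{eq:H}
 H=(\alpha_{i+j+1})_{0\le i,j<m}=\KK_m(A^T,v)^T\,A\,\KK_m(A,u).
\end{equation}

\begin{corollary}\label{cor:fact}
Suppose that $H$ is non-singular. Define $C=\sum_{i<m}C_iz^i$ and
$L=z^mI_s+\sum_{i<m}L_iz^i$ by
\begin{equation}\label{eq:CL}
 H\begin{bmatrix}C_0\\ \vdots\\ C_{m-2}\\ C_{m-1}\end{bmatrix}
 =\begin{bmatrix}0\\ \vdots\\0\\ I_s\end{bmatrix},
 \qquad
 [L_0,\ldots,L_{m-1}]\,H=-[\alpha_{m+1},\ldots,\alpha_{2m}].
\end{equation}
Then $A$ is non-singular and $A^{-1}=\Phi(CL)$.
\end{corollary}

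\begin{proof}
The three factors in~\eqref{eq:H} are square, and hence non-singular. The second
system in~\eqref{eq:CL} says that $(\sum_kL_kv^TA^k)\,A\,\KK_m(A,u)=0$, so $L$ is a
left annihilator. Put $w=A(u*C)$. The first system says that $v^TA^iw=0$ for
$i<m-1$ and $v^TA^{m-1}w=I_s$, so the leading term of $v^TRw$ is $z^{-m}I_s$.
Therefore $Lv^TRw$ is $I_s$ plus terms of negative degree. It is a polynomial
matrix by Lemma~\ref{lem:assoc}, so it equals $I_s$, and $v^TRw=L^{-1}$. The rows
of the $v^TA^j$ span $\F^{1\times n}$, so Theorem~\ref{thm:fact} applies to
$X=A^{-1}$.
\end{proof}

The systems~\eqref{eq:CL} are two of the four that are solved
in~\cite{LCC,EGGSV} in order to represent $H^{-1}$. The corollary shows that only
the polynomial product of their solutions is needed.

\section{Inversion of a black-box matrix over a field}\label{sec:inv}

Let $s\le n$ be a blocking factor. After replacing $A$ by $\diag(A,I)$, which less
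than doubles $n$, we may assume that $n=ms$. In this section
$u=v=[I_s,\ldots,I_s]^T$ is the projection of~\cite{EGGSV}, and $\Sa\subseteq\F$ is a
finite set with at least $8n^2$ elements. We use two known facts.
\begin{itemize}
\item If $A$ is non-singular, and $T_1,T_2$ are unit upper and unit lower
 triangular Toeplitz matrices with random entries from $\Sa$, then all leading
 principal minors of $T_1AT_2$ are non-zero with probability at least
 $1-n(n+1)/\#\Sa$ \cite[Theorem~2]{KS}.
\item If the leading principal minors of $A'$ of orders $s,2s,\ldots,ms$ are
 non-zero, and $D=\diag(\delta_1I_s,\ldots,\delta_mI_s)$ for indeterminates
 $\delta_i$, then $\KK_m(DA'D,u)$ and $\KK_m((DA'D)^T,u)$ are non-singular
 \cite[Theorem~2.1 and Corollary~2.2]{EGGSV}.
\end{itemize}
One trial of the algorithm consists of the following steps.

\begin{description}
\item[1. Preconditioning.]
 Choose $T_1$, $T_2$ and $\delta_1,\ldots,\delta_m$ at random from $\Sa$, and let
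 $B=DT_1AT_2D$. An evaluation of $B$ costs one evaluation of $A$ and $\so(n)$
 operations.

\item[2. Computation of $H$.]
 Compute $\alpha_i=u^TB^iu$ for $1\le i\le2m$. This takes $2n$ evaluations and
 $\so(n^2)$ operations.

\item[3. Computation of $G=CL$.]
 Test whether $H=(\alpha_{i+j+1})$ is singular, and report failure if so.
 Otherwise solve~\eqref{eq:CL} and form $G=CL$, of degree less than $2m$. By
 Proposition~\ref{prop:hankel}, this takes $\so(s^\omega m)$ operations.

\item[4. Computation of $A^{-1}$.]
 Obtain $B^{-1}=\Phi(G)$ from Corollary~\ref{cor:fact} and
 Proposition~\ref{prop:Phi}, with $B$ in the role of $A$, and return
 $A^{-1}=T_2DB^{-1}DT_1$. This takes $O(mn)$ evaluations and $\so(mn^2)$
 operations.
\end{description}

By Corollary~\ref{cor:fact}, a trial that passes Step~3 proves that $A$ is
non-singular and returns its inverse. Conversely, let $A$ be non-singular. If
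$T_1AT_2$ has non-zero leading principal minors, then
\[
 \delta_1\cdots\delta_m\,\det\KK_m(B,u)\,\det\KK_m(B^T,u)
\]
is a non-zero polynomial in the $\delta_i$, of degree $m+2n(m-1)\le2n^2$. Wherever
it does not vanish, $H$ is non-singular by~\eqref{eq:H}. A trial therefore fails
with probability at most $(n(n+1)+2n^2)/\#\Sa\le1/2$.

A trial uses $O(n^2/s)$ evaluations and $\so(n^3/s+ns^{\omega-1})$ other operations.
Taking $s=\lceil n^{2/\omega}\rceil$ and repeating until success proves our main
result.

\begin{theorem}\label{thm:inv}
Let $\F$ be any field and let $A\in\F^{n\times n}$ be non-singular. There is a Las
Vegas algorithm that computes $A^{-1}$ with an expected $\so(n^{2-2/\omega})$
products of $A$ or $A^T$ by a vector, and an expected $\so(n^{3-2/\omega})$ other
operations in $\F$.
\end{theorem}

If an evaluation costs $\phi$ operations, where $n\le\phi\le n^{\omega-1}$, then
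$s=\lceil(n\phi)^{1/\omega}\rceil$ gives a total of $\so(n(n\phi)^{1-1/\omega})$
operations. Table~\ref{tb:exp} compares the exponents when $\phi=\so(n)$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 Matrix multiplication & Eberly et al.~\cite{EGGSV} & Casacuberta--Kyng~\cite{CK}
 & Theorem~\ref{thm:inv}\\\hline
 Cubic & 2.5 & 2.5 & 2.334\\
 Bounds used in~\cite{CK} & 2.272 & 2.214 & 2.158\\
 Current bounds~\cite{ABZ} & $2.2+\epsilon$ & 2.147 & 2.112\\\hline
\end{tabular}
\caption{Exponents for inverting a sparse matrix, rounded up.}\label{tb:exp}
\end{table}

\begin{remark}\label{rem:compare}
Let $\omega(k)$ be the exact exponent of multiplying an $n\times n^k$ by an
$n^k\times n$ matrix, and let $\omega_0=\omega(1)$. The exponent
in~\cite[Theorem~2.4]{CK} is $3-k$, where $k$ solves $\omega(k)=3-k$. The bound
$\omega(k)\le1+k+1/(4k)$ for $k\ge1/2$ \cite{Uzn,ABZ} gives the value
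$(10-\sqrt2)/4$ in the table. On the other hand, taking the tensor product of the
three rotations of a rectangular product shows that
$\omega(k)\ge(2+k)\omega_0/3$. The exponent of~\cite{CK} is therefore at least
\[
 \frac{5\omega_0}{\omega_0+3}
 =3-\frac2{\omega_0}+\frac{(2\omega_0-3)(\omega_0-2)}{\omega_0(\omega_0+3)},
\]
which exceeds $3-2/\omega_0$ whenever $\omega_0>2$.
\end{remark}

\section{Evaluating a polynomial at a black-box matrix}\label{sec:poly}

We now make no assumption on $A$, and use the pairs of Section~\ref{sec:proj}. For
a width $s\le n$, let $m=\lfloor n/s\rfloor+1$, so that $ms\le2n$. A \emph{stage of
width $s$} is a computation using $O(n)$ evaluations and
$\so(n^2+ns^{\omega-1})$ other operations. One stage suffices to compute $u*C$ or
$p(A)W$, when $u$ is a random projection of width $s$, the matrices $C$ and $W$ have
$O(s)$ columns, and $C$ and $p$ have degree $O(m)$. It also suffices to multiply
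polynomial matrices of dimensions $O(s)$ and degree $O(m)$.

\begin{lemma}\label{lem:stage}
Given a pair $(u,\ut)$ of width $s$ that is good for $A$, each of the following can
be computed deterministically in one stage of width $s$:
\begin{description}
\item[\rm(a)] a polynomial $g\ne0$ of degree less than $m$ such that the columns of
 $g(A)$ lie in $\VV(A,u)$;
\item[\rm(b)] for a given $W$ with $O(s)$ columns, all in $\VV(A,u)$, a matrix $C$ of
 degree less than $m$ with $u*C=W$;
\item[\rm(c)] a non-singular $P\in\F[z]^{s\times s}$ of degree at most $m$ with
 $u*P=0$, and $w\in\F^{n\times s}$ such that $w^TRu-P^{-1}$ is a polynomial matrix.
\end{description}
\end{lemma}

\begin{proof}
First compute $\beta_k=\ut^TA^ku$ for $0\le k<2m$. By (G2), if the columns of $W$
lie in $\VV(A,u)$ and $\deg C\le m$, then
\begin{equation}\label{eq:test}
 u*C=W\iff\sum_j\beta_{i+j}C_j=\ut^TA^iW\quad\text{for }0\le i<m .
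\end{equation}
The matrix $(\beta_{i+j})_{0\le i,j<m}$ has rank at most $n$ and has $ms>n$ columns.
Proposition~\ref{prop:hankel} finds a non-zero vector in its kernel, and
\eqref{eq:test} and (G1) then give (a). In (b) a solution exists by
Corollary~\ref{cor:span}, and the same proposition finds one.

For (c), consider the $\F[z]$-module $\RR=\{c\in\F[z]^s:u*c=0\}$. By
Corollary~\ref{cor:span} it contains the columns of a matrix with leading term
$z^mI_s$. Thus $\RR$ has rank $s$, and division by this matrix shows that $\RR$ is
generated by its elements of degree at most $m$. To find a basis, put
\[
 a=\sum_{k<2m}\beta_kz^{2m-1-k}=z^{2m}\,\ut^TRu-\ut^TA^{2m}Ru .
\]
Let $\MM$ be the module of all $(c,p)\in\F[z]^s\times\F[z]^{2s}$ with
$ac\equiv p\bmod z^{2m}$, and let $\delta(c,p)=\max(\deg c,1+\deg p)$. For
$0\ne c\in\RR$, the coefficient of $z^{-j-1}$ in $Ruc$ is $A^j(u*c)=0$ for all
$j\ge0$, so $Ruc$ is a polynomial vector of degree less than $\deg c$. Hence
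\[
 \iota(c)=(c,\,-\ut^TA^{2m}Ruc)
\]
defines an injective $\F[z]$-linear map $\RR\to\MM$ with $\delta(\iota(c))=\deg c$.

Conversely, let $(c,p)\in\MM$ have $\delta(c,p)\le m$. For $0\le i<m$, the
coefficient of $z^{2m-1-i}$ in $ac$ is $\sum_j\beta_{i+j}c_j$, and it is zero since
$\deg p<m$. So $c\in\RR$ by~\eqref{eq:test}. The second components of $(c,p)$ and
$\iota(c)$ are congruent modulo $z^{2m}$ and have degree less than $m$, so
$(c,p)=\iota(c)$.

Compute a basis of $\MM$ with the degree property~\eqref{eq:reduced}, and keep its
vectors with $\delta\le m$. They lie in $\iota(\RR)$, and they generate every
$\iota(c)$ with $\deg c\le m$. Their first components therefore form a basis of
$\RR$. Let $P$ be the $s\times s$ matrix with these columns, and let
$d_1,\ldots,d_s$ be their degrees. Since $\iota$ preserves degrees,
\eqref{eq:reduced} implies that the leading coefficient vectors of these columns
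are independent. That is, $P=\widehat P(1/z)\diag(z^{d_1},\ldots,z^{d_s})$ for a
polynomial matrix $\widehat P$ with $\widehat P(0)$ non-singular. Newton iteration
now gives $Y_j=\res(z^jP^{-1})$, for $0\le j<m$, with $\so(s^\omega m)$ operations.

It remains to find $w$. Because $\RR=P\,\F[z]^s$, the rule
$\psi(u*c)=\res(P^{-1}c)$ defines a linear map $\psi:\VV(A,u)\to\F^s$. By (G2),
there are matrices $E_i\in\F^{s\times2s}$ with $\psi(x)=\sum_{i<m}E_i\ut^TA^ix$. The
block-Hankel system
\[
 \sum_{i<m}E_i\beta_{i+j}=Y_j\qquad(0\le j<m)
\]
is therefore consistent. Find any solution by Proposition~\ref{prop:hankel}, and
compute $w^T=\sum_iE_i\ut^TA^i$ by Horner's rule. The maps $x\mapsto w^Tx$ and
$\psi$ agree on the columns of $\KK_m(A,u)$, and hence on $\VV(A,u)$. So
$w^TA^ju=\res(z^jP^{-1})$ for all $j\ge0$, as required.
\end{proof}

We will run these procedures without knowing whether the pair is good. They keep
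the same cost, and report failure whenever a step cannot be carried out: a system
is inconsistent, $P$ is not square, or $\widehat P(0)$ is singular. In (b) and (c)
we also check the identities $u*C=W$ and $u*P=0$ directly, in one more stage, and
report failure if they are false. For any pair, then, an output satisfies these
identities and the stated degree bounds, and $g\ne0$.

We next apply $f(A)$ to a block of vectors. The recursion halves the width while
doubling the degrees, a device familiar from Keller-Gehrig~\cite{KG}.

\begin{proposition}\label{prop:block}
Given $f\in\F[z]$ of degree at most $n$ and $W\in\F^{n\times s}$, with $s\le n$,
there is a procedure that uses $O(\log n)$ stages of width at most $s$ and either
returns $f(A)W$ or reports failure. It draws at most $\lceil\log_2s\rceil$ pairs, and
it does not fail if all of them are good for $A$.
\end{proposition}

\begin{proof}
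For $s=1$ use Horner's rule. Otherwise draw a pair $(u,\ut)$ of width
$t=\lceil s/2\rceil$, and obtain $g$ from Lemma~\ref{lem:stage}(a). Divide to get
$f=g^2q+r$, where $\deg r=O(n/t)$, and compute $U=q(A)u$ recursively. Then use
Lemma~\ref{lem:stage}(b) to find $C$ and $C'$ with
\[
 u*C=g(A)U,\qquad u*C'=g(A)W .
\]
For a good pair, both right-hand sides have their columns in $\VV(A,u)$, so this
succeeds. Whenever it succeeds, \eqref{eq:rules} gives
\[
 u*(CC')=\bigl(g(A)q(A)u\bigr)*C'=g(A)q(A)\,(u*C')=(g^2q)(A)\,W .
\]
Return $u*(CC')+r(A)W$. Apart from the recursive call, this takes a constant number
of stages of width $t$.
\end{proof}

One trial for computing the whole of $f(A)$ now runs as follows, with
$s=\lceil n^{2/\omega}\rceil$ and $m=\lfloor n/s\rfloor+1$.

\begin{description}
\item[1. Choosing projections.]
 Draw pairs $(u,\ut)$ and $(v,\widetilde v)$ of width $s$. Apply
 Lemma~\ref{lem:stage}(a) to $A$ with the first pair, and to $A^T$ with the second.
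 Let $\gamma$ be the product of the two polynomials obtained. Divide to get
 $f=\gamma q+r$. Both $\gamma$ and $r$ have degree less than $2m$.

\item[2. Computing a left annihilator.]
 Apply Lemma~\ref{lem:stage}(c) to $A^T$ and $(v,\widetilde v)$, obtaining $P$ and
 $w$. Then $L=P^T$ is a left annihilator.

\item[3. Computing two right factors.]
 Compute $W=\gamma(A)w$ by Horner's rule, and $W'=q(A)W$ by
 Proposition~\ref{prop:block}. Use Lemma~\ref{lem:stage}(b) to find $C$ and $C'$
 with $u*C=W$ and $u*C'=W'$.

\item[4. Certification and output.]
 Compute $\gamma(A)$ and $r(A)$ by Horner's rule, and $\Phi(CL)$ and $\Phi(C'L)$ by
 Proposition~\ref{prop:Phi}. If $\Phi(CL)\ne\gamma(A)$, report failure. Otherwise
 return $\Phi(C'L)+r(A)$.
\end{description}

Any output is correct, whether or not the pairs were good. Indeed, with $N=Lv^TR$,
Lemma~\ref{lem:assoc} and~\eqref{eq:rules} give
\[
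 \Phi(C'L)=(q(A)W)*N=q(A)\,(W*N)=q(A)\,\Phi(CL)=q(A)\gamma(A).
\]

A trial draws at most $\lceil\log_2n\rceil+2=\tau/8$ pairs. By
Theorem~\ref{thm:proj}, with probability at least $1/2$ each is good for the matrix
with which it is used. Suppose that this happens. The columns of $\gamma(A)$, and so
those of $W$ and $W'$, lie in $\VV(A,u)$. Hence Steps~1--3 succeed. The rows of
$\gamma(A)$ lie in the span of the rows of the $v^TA^j$. Transposing the conclusion
of Lemma~\ref{lem:stage}(c) for $A^T$ shows that $v^TRw-L^{-1}$ is a polynomial
matrix. Theorem~\ref{thm:fact}, with $X=\gamma(A)$, then shows that the test in
Step~4 is passed.

Steps~1--3 take $O(\log n)$ stages of width at most $s$. Step~4 takes $O(mn)$
evaluations and $\so(mn^2)$ operations. This proves the following.

\begin{theorem}\label{thm:poly}
Let $\F$ be any field, let $A\in\F^{n\times n}$ be arbitrary, and let $f\in\F[z]$ have
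degree at most $n$. There is a Las Vegas algorithm that computes all entries of
$f(A)$ with an expected $\so(n^{2-2/\omega})$ products of $A$ or $A^T$ by a vector,
and an expected $\so(n^{3-2/\omega})$ other operations in $\F$.
\end{theorem}

\section{Applications to the minimal polynomial, rank and nullspace}

For vectors $x,y$ with random entries from a finite set $\Sa$, the minimal
polynomial $\mu$ of the sequence $(y^TA^ix)_{i\ge0}$ is found from its first $2n$
terms with $O(n^2)$ operations~\cite{Wie}. It always divides the minimal polynomial
of $A$, and equals it with probability at least $1-2n/\#\Sa$ \cite{KP}. Equality
holds exactly when $\mu(A)=0$, which Theorem~\ref{thm:poly} decides. Once $\mu$ is
certified, a power $A^e$ is the value at $A$ of $z^e\bmod\mu$.

\begin{corollary}
The minimal polynomial of any $A\in\F^{n\times n}$ can be computed by a Las Vegas
algorithm within the expected cost~\eqref{eq:cost}. For an integer $e\ge2$, the
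matrix $A^e$ can be computed with this cost plus $\so(n\log e)$ operations in $\F$.
\end{corollary}

As in~\cite[\S5]{EGGSV}, we certify the rank by inverting a related matrix and
checking a nullspace basis. Such a basis is not unique, so we take care that it has
entries in $\F$ even when $\F$ is small.

\begin{lemma}\label{lem:compress}
For $0\le k\le n$, one can draw a random $Q\in\F^{k\times n}$ such that $Q$ and $Q^T$
can be applied to a vector with $\so(n)$ operations, and $Q$ is injective on any fixed
$k$-dimensional subspace $U\subseteq\F^n$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
If $\F$ is infinite, take the rows $(1,\xi_i,\ldots,\xi_i^{n-1})$, with the $\xi_i$
random in a set of size $2n^2$. View a basis of $U$ as linearly independent
polynomials $p_1,\ldots,p_k$. Then $\det(p_j(\xi_i))$ is a non-zero polynomial in the
$\xi_i$ of degree less than $n^2$, and the claim follows.

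If $\#\F=q$, take a uniformly random Toeplitz matrix $T$ with $k'=\max(k-2,0)$ rows,
followed by $k-k'$ uniformly random rows. For each $y\ne0$ the row $y^TT$ is uniform,
and so vanishes on $U$ with probability $q^{-k}$. The rows of $T$ are therefore
dependent on $U$ with probability at most $(q^{k'}-1)q^{-k}\le1/4$. If they are
independent, the remaining rows complete them to a basis of the dual of $U$ with
probability at least $(1-q^{-2})(1-q^{-1})\ge3/8$. Finally,
$\frac34\cdot\frac38>\frac14$.
\end{proof}

\begin{description}
\item[1. Estimating the rank.]
 The Monte Carlo algorithm of~\cite{KS} gives an integer $r$, $0\le r\le n$, equal to
 $\rank A$ with probability at least $1/2$. It uses $\so(n)$ evaluations and
 $\so(n^2)$ operations.

\item[2. Inverting a completed matrix.]
 Draw $Q_1$ with $r$ rows and $Q_2$ with $n-r$ rows independently, as in
 Lemma~\ref{lem:compress}. Run one trial of Section~\ref{sec:inv} on
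 \[
  \widehat A=\begin{bmatrix}Q_1A\\ Q_2\end{bmatrix}\in\F^{n\times n},
 \]
 and start again if it fails.

\item[3. Checking the nullspace.]
 Let $Z$ consist of the last $n-r$ columns of $\widehat A^{-1}$. If $AZ=0$, return $r$
 and $Z$. Otherwise start again.
\end{description}

If $\widehat A$ is non-singular then $\rank A\ge r$ and $Z$ has independent columns.
Thus $AZ=0$ proves that $\rank A=r$ and that $Z$ is a nullspace basis. With
probability at least $1/32$, the estimate $r$ is right, $Q_1$ is injective on the
column space of $A$, and $Q_2$ is injective on its nullspace. In that case
$\widehat A$ is non-singular, Step~2 succeeds with probability at least $1/2$, and
$Q_1AZ=0$ forces $AZ=0$.

\begin{theorem}
The rank of any $A\in\F^{n\times n}$, and a basis over $\F$ of its nullspace, can be
computed by a Las Vegas algorithm within the expected cost~\eqref{eq:cost}.
\end{theorem}

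\appendix
\section{Solving block-Hankel systems}

We record the standard reduction of block-Hankel systems to approximant bases, in a
form that allows singular and rectangular matrices. Let $E$ be a polynomial matrix
with both dimensions $O(s)$, and let $\sigma\ge1$. Given integer shifts $t_i$, put
$\delta(x)=\max_i(t_i+\deg x_i)$ for a polynomial vector $x$. A basis
$b_1,b_2,\ldots$ of the module $\{x:Ex\equiv0\bmod z^\sigma\}$ that is reduced for
these shifts can be computed deterministically with $\so(s^\omega\sigma)$ operations;
see~\cite{GJV} and \cite[Theorem~1.1]{JNV}. Being reduced means that
\begin{equation}\label{eq:reduced}
 \delta\Bigl(\sum_jh_jb_j\Bigr)=\max_j\bigl(\deg h_j+\delta(b_j)\bigr)
 \qquad\text{for all }h_j\in\F[z].
\end{equation}
In particular, an element with $\delta\le d$ is a combination of the basis vectors with
$\delta\le d$.

\begin{proposition}\label{prop:hankel}
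Let $H=(\beta_{i+j})_{0\le i,j<m}$, where the blocks have both dimensions $O(s)$, and
let $Y$ have $O(s)$ columns. With $\so(s^\omega m)$ operations one can
deterministically find a solution of $HX=Y$ or determine that there is none. With
the same cost one can find a non-zero vector in the kernel of $H$ or determine that
there is none.
\end{proposition}

\begin{proof}
Let $Y_0,\ldots,Y_{m-1}$ be the block rows of $Y$, and put
\[
 a=\sum_{k\le2m-2}\beta_kz^{2m-2-k},\qquad y=\sum_{i<m}Y_iz^{2m-2-i}.
\]
Let $c=\sum_{j<m}c_jz^j$ have coefficient vector $\bar c$, and let $e$ be a constant
vector. For $0\le i<m$, the coefficient of $z^{2m-2-i}$ in $ac-ye$ is
$\sum_j\beta_{i+j}c_j-Y_ie$. The solutions of $H\bar c=Ye$ therefore correspond to the
triples $(c,p,e)$ of polynomial vectors with
\[
 ac-p-ye\equiv0\bmod z^{2m-1},\qquad
 \delta=\max(\deg c,\ 1+\deg p,\ m-1+\deg e)\le m-1 .
\]
Compute a reduced basis for this congruence, and keep the vectors with
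$\delta\le m-1$. Their components form constant matrices $\bar C$ and $E'$, with
$O(s)$ columns, such that $H\bar C=YE'$. The component $e$ of any solution is a
polynomial combination of the columns of $E'$. Setting $z=0$ shows that it is also an
$\F$-linear combination of them. So $HX=Y$ is consistent exactly when $E'$ has a right
inverse $E''$, and then $X=\bar CE''$ is a solution. Finding $E''$ and forming this
product take $\so(s^\omega m)$ operations.

For the kernel, omit $y$ and $e$. A non-zero kernel vector exists exactly when some
basis vector has $\delta\le m-1$. Such a basis vector has $c\ne0$, since $c=0$ would
force $p=0$.
\end{proof}

The transpose of a block-Hankel matrix is block-Hankel, so the proposition applies
equally to systems $XH=Y$.

\end{document}
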